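\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vh}{{\bf h}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\title{A Square-Root Law for the Joint Observation\\ of Multivalued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

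\begin{document}
\maketitle

\begin{abstract}
Suppose that each component of an $N$-valued function belongs to a convex model set, that no relation links the components, and that all of them must be recovered to a given worst-case accuracy from fixed linear observations. If one component requires $m$ observations, one expects the whole function to require about $Nm$. This article shows that the expectation is false. There are convex model sets for which $O(m+N\sqrt{m\ln m})$ point samples of mixtures of the components suffice for uniform recovery by a linear map. Conversely, order $m+N\sqrt{m}$ observations are necessary for every convex model set and every norm on the components. For hyperellipsoids, at most half of the observations can be saved. In terms of the number of observations per component, observing many components jointly can raise a convergence rate $r$ to $\min\{2r,r+1/2\}$, up to logarithmic factors, and no convex model set allows more.
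\end{abstract}

\section{Introduction}

This article is about the number of observations needed to recover a multivalued function $\vf=[f_1;\ldots;f_N]$ whose components are independent. Independence is understood in the sense of Optimal Recovery: the only prior information is
$$
f_1\in\cK_1,\quad\ldots,\quad f_N\in\cK_N
$$
for some nonempty convex subsets $\cK_n$ of a real vector space $F$. Foucart \cite[Proposition~3]{Fou} proved that, if the components are observed one at a time, then it is optimal to predict them one at a time. The question addressed here comes one step earlier: is it optimal to \emph{observe} them one at a time? A sensor could just as well return a \emph{mixed sample}, that is, a single real number of the form
$$
a_1f_1(x)+\cdots+a_Nf_N(x).
$$
No component says anything about the others, so mixing them seems to create interference and nothing else. It turns out that it can reduce the number of observations per component to about its square root, and that it can do no better.

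To be precise, let $\Gamma:F\to Z$ be a linear map into a normed space, the goal being to estimate every $\Gamma(f_n)$. Set $\cK_n^\sym:=(\cK_n-\cK_n)/2$. The \emph{intrinsic error} of a linear observation map $\La:F^N\to\bR^M$ is
\begin{equation}\label{Err}
\err(\La):=\sup\Big\{\max_{n\in[1:N]}\|\Gamma(h_n)\|_Z:\ \vh\in\cK_1^\sym\times\cdots\times\cK_N^\sym,\ \La\vh=0\Big\}.
\end{equation}
This is the smallest worst-case error of a recovery map based on $\La$, exactly so in a space $Z=\ell_\infty(\cX)$ and up to a factor two in general. Given $\eps>0$, let $M^\star$ be the least $M$ for which some $\La$ satisfies $\err(\La)\le\eps$. Let $m_n^\star$ be the same quantity for the $n$th component on its own. Then
\begin{equation}\label{Trivial}
\max_{n\in[1:N]}m_n^\star\ \le\ M^\star\ \le\ \sum_{n=1}^Nm_n^\star,
\end{equation}
and the right-hand side is the cost of the best scheme that observes the components separately.

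The first theorem shows that the \emph{left-hand} side can give the correct order, even for many components with a common model set. It concerns full recovery in the uniform norm, i.e., $F=Z=C(\cX)$ and $\Gamma=\Id$. Throughout, $\eps_0:=1/2500$.

\begin{thm}\label{ThmEx}
For every integer $m\ge1$, there are a finite set $\cX$ and a compact, convex, symmetric subset $\cK^{(m)}$ of the unit ball of $C(\cX)$ with the following properties.
\begin{enumerate}
\item[(i)] Any $m$ linear functionals vanish simultaneously at some $f\in\cK^{(m)}$ with $\|f\|_\infty>\eps_0$.
\item[(ii)] For every $N\ge1$ and $\eps\in(0,1]$, there is a fixed family of at most
$$
C\min\Big\{Nm,\ m+\frac{N\sqrt{m\ln(2m)}}{\eps}\Big\}
$$
mixed samples from which a linear map recovers any $f_1,\ldots,f_N\in\cK^{(m)}$, each with uniform error at most $\eps$. Here $C$ is an absolute constant.
\end{enumerate}
\end{thm}

Thus about $\sqrt{m/\ln m}$ unrelated functions can be recovered for a constant times the price of one. The comparison favors the separate scheme, which may use arbitrary linear functionals and arbitrary recovery maps. The second theorem identifies the largest possible saving up to the square root of a logarithm.

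\begin{thm}\label{ThmLaw}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For all convex model sets, every linear $\Gamma$, and every $\eps>0$,
$$
M^\star\ge c\,\Big(\max_{n\in[1:N]}m_n^\star+\sum_{n=1}^N\sqrt{m_n^\star}\Big).
$$
\item[(ii)] If the model sets are hyperellipsoids, i.e., $\cK_n=\{f\in F:\|T_nf\|_H\le1\}$ for linear maps $T_n$ into a Hilbert space $H$, then $M^\star\ge\frac12\sum_{n=1}^Nm_n^\star$.
\item[(iii)] For any positive integers $m_1,\ldots,m_N$, there are convex symmetric model sets in a space $C(\cX)$ such that, for $\Gamma=\Id$ and $\eps=\eps_0$, one has $m_n\le m_n^\star\le Cm_n$ for all $n$ and
$$
M^\star\le C\,\Big(\max_{n\in[1:N]}m_n+\sum_{n=1}^N\sqrt{m_n\ln(2m_n)}\Big).
$$
\end{enumerate}
\end{thm}

Item (ii) covers the approximability sets $\{f\in H:{\rm dist}_H(f,V)\le\eta\}$, $\eta>0$, used in the Hilbert framework of \cite{Fou}. For these sets, separate observation is therefore essentially optimal.

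The third theorem deals with convergence rates. When all the model sets equal $\cK$, write $e(M,N)$ for the infimum of $\err(\La)$ over the linear maps $\La:F^N\to\bR^M$. In particular, $e(m,1)$ is the $m$th Gelfand width of the problem, and $e(kN,N)$ is the best error with $k$ observations per component.

\begin{thm}\label{ThmRate}
Let $r>0$ and $s:=\min\{2r,\,r+1/2\}$.
\begin{enumerate}
\item[(i)] If $\cK$ is convex and $e(m,1)\ge a\,m^{-r}$ for some $a>0$ and all $m\ge1$, then $e(kN,N)\ge c_r\,a\,k^{-s}$ for all $k,N\ge1$.
\item[(ii)] There is a compact, convex, symmetric set $\cK\subseteq C[0,1]$ such that, for $\Gamma=\Id$,
$$
c_r\,m^{-r}\le e(m,1)\le C_r\,m^{-r}\quad(m\ge1),
\qquad
e(kN,N)\le C_r\,k^{-s}(\ln k)^{3s/2}\quad(N\ge k\ge2).
$$
The last bound is achieved by mixed samples and linear recovery maps.
\end{enumerate}
\end{thm}

The closest earlier results concern widths of Cartesian products of specific balls. Completing work of Galeev and Izaak, Malykhin and Ryutin \cite{MR} showed that a product of octahedra is badly approximated by subspaces of half its dimension. In dual form, they rule out a saving of the present kind for Euclidean balls and the maximum norm, even when the errors are averaged over the components. Theorem~\ref{ThmEx} shows that this behavior does not extend to general convex sets, and Theorem~\ref{ThmLaw} says what replaces it. Theorem~\ref{ThmRate} is in the spirit of the bounds of Krieg, Novak, and Ullrich \cite{KNU} on the largest gain in rate due to adaption and randomization. Neither of these resources is used here.

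The sampling scheme itself, which multiplies the signals by signs and adds them up, is the classical code-division multiplexing. In compressive sensing, it has been used to exploit sparsity \cite{SLDB} or correlation between signals \cite{AR}. The new point is that it can beat \emph{every} separate scheme on a Cartesian product. Savings on independent instances of a problem are known in other models of computation, for example Boolean circuits \cite{Uhl}.

The article proceeds as follows. Section~\ref{SecPrel} collects the standard facts that are needed. Section~\ref{SecLaw} converts any joint observation map into separate ones (Theorem~\ref{ThmAbs}), which yields all the general lower bounds stated above. Section~\ref{SecEx} builds the model sets of Theorem~\ref{ThmEx} and deduces the sharpness statements. Section~\ref{SecConc} contains some complements and open questions. An appendix extends the square-root law, with a logarithmic loss, to errors averaged over the components.

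\paragraph{Notation.}
Boldface letters denote elements of $F^N$, and $[1:N]:=\{1,\ldots,N\}$. Symmetric means symmetric about the origin. The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $\|Q\|$ is the operator norm of a matrix $Q$. The letter $g$ stands for a standard Gaussian vector. The Gaussian width of a compact set $\cB\subseteq\bR^M$ is $w(\cB):=\bE\max_{v\in\cB}\langle g,v\rangle$; it is additive under Minkowski sums. The letters $c,C$ denote positive absolute constants that may change from line to line, while $c_r,C_r$ may depend on $r$. No constant has been optimized.

\section{Preliminary Considerations}\label{SecPrel}

\subsection{The intrinsic error}

The worst-case error of a recovery map $\Delta=[\Delta_1;\ldots;\Delta_N]:\bR^M\to Z^N$ is
$$
{\rm gwce}(\Delta):=\sup_{\vf\in\cK_1\times\cdots\times\cK_N}\ \max_{n\in[1:N]}\|\Gamma(f_n)-\Delta_n(\La\vf)\|_Z.
$$
The quantity \eqref{Err} is half the diameter of information, so that
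$$
\err(\La)\le\inf_\Delta{\rm gwce}(\Delta)\le2\err(\La),
$$
see \cite[Section 4.1]{NW}. When $Z=\ell_\infty(\cX)$, the first inequality is an equality, as one sees by returning at each point the midpoint of the values consistent with the data.

Every linear $\La:F^N\to\bR^M$ can be written as
\begin{equation}\label{Split}
\La\vf=\La_1f_1+\cdots+\La_Nf_N
\end{equation}
with linear maps $\La_n:F\to\bR^M$. For a linear map $\la$ defined on $F$, set
$$
\err_n(\la):=\sup\{\|\Gamma(h)\|_Z:\ h\in\cK_n^\sym,\ \la h=0\}.
$$
The inequality $\err_n(\La_n)\le\err(\La)$ gives the lower bound in \eqref{Trivial}. Concatenating separate observation maps gives the upper bound.

\subsection{Tools from convex geometry and probability}

The following known results hold with an absolute constant $\kappa$. Items (b) and (c) are only used in the appendix.
\begin{enumerate}
\item[(a)] \emph{Low $M^*$-estimate} \cite{PT}. For a compact convex symmetric $\cB\subseteq\bR^M$ and an integer $j\ge0$, there is a subspace $E$ of codimension at most $j$ such that $|v|\le\kappa\,w(\cB)/\sqrt{j+1}$ for all $v\in\cB\cap E$.
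\item[(b)] \emph{Dual Sudakov inequality} \cite{PT}. For any norm $\|\cdot\|_Y$ on $\bR^M$ and any $\rho,\delta>0$, the set $\rho B_2$ can be covered by at most $\exp\big(\kappa(\rho\,\bE\|g\|_Y/\delta)^2\big)$ balls of radius $\delta$ for that norm.
\item[(c)] \emph{$MM^*$-estimate} \cite{FT,Pis}. A normed space $Y$ of dimension at most $M$, with unit ball $\cB$, has a Euclidean structure in which $w(\cB)\le M$ and $\bE\|g\|_Y\le\kappa\ln(M+2)$.
\item[(d)] \emph{Bonami's inequality} \cite[Chapter 9]{OD}. A polynomial $p$ of degree at most two in independent random signs satisfies $\bE p^4\le81(\bE p^2)^2$.
\item[(e)] \emph{Hoeffding and Hanson--Wright inequalities} (see \cite{RV} for the latter). Let $t$ be uniform on $\{\pm M^{-1/2}\}^M$. If $|z|\le1$, $\|Q\|\le1$, and $0<\delta\le1$, then each of the events
$$
|\langle z,t\rangle|>\delta\qquad\mbox{and}\qquad|\langle t,Qt\rangle-\tr(Q)/M|>\delta
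$$
has probability at most $2\exp(-M\delta^2/\kappa)$.
\end{enumerate}

\section{The Limits of Joint Observation}\label{SecLaw}

In \eqref{Split}, a contribution of the $n$th component goes unnoticed whenever the other components can cancel it. This section shows that they can cancel every contribution lying in a subspace of small codimension. The functionals defining that subspace then form a good separate observation map.

\subsection{The key lemma}

Given sets $\cB_1,\ldots,\cB_N\subseteq\bR^M$, write $\cB_{-n}:=\sum_{\ell\ne n}\cB_\ell$, an empty sum being $\{0\}$. Set $C_0:=4\kappa^2$.

\begin{lem}\label{LemKey}
Let $\cB_1,\ldots,\cB_N$ be nonempty convex symmetric subsets of $\bR^M$. There are real numbers $k_1,\ldots,k_N\ge0$ with $k_1+\cdots+k_N\le M$ such that, for every $n\in[1:N]$ and $\tau\ge1$, some subspace $E$ of $\bR^M$ satisfies
\begin{equation}\label{KeyConc}
\codim(E)\le2k_n+C_0\frac{k_n^2}{\tau^2}
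\qquad\mbox{and}\qquad
\cB_n\cap E\subseteq\tau\,\overline{\cB_{-n}}.
\end{equation}
If each closure $\overline{\cB_n}$ has the form $\{v\in W_n:q_n(v)\le1\}$, where $q_n$ is a positive semidefinite quadratic form on a subspace $W_n$, then the same holds with $C_0$ replaced by $0$.
\end{lem}

The proof places the sum of the sets in its position of minimal mean width. The isotropy of this position is known from Giannopoulos and Milman \cite{GM}. It is rederived below in a form that splits among the summands.

\begin{proof}
\emph{Step 1: compact sets.}
Assume that the $\cB_n$ are compact and put $\cB:=\cB_1+\cdots+\cB_N$. By working in the span of $\cB$, which can only decrease $M$, one may assume that $\cB$ has nonempty interior and that $M\ge1$. The function $T\mapsto w(T\cB)$ is continuous and tends to infinity with $\|T\|$, so it attains its minimum over the matrices of determinant one. The statement is invariant under invertible linear maps. One may therefore assume that the minimum is attained at $T=\Id$ and that $w(\cB)=M$.

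Let $\psi_n(y):=\max_{v\in\cB_n}\langle y,v\rangle$. This convex Lipschitz function is differentiable almost everywhere. Where it is, $\nabla\psi_n(y)\in\cB_n$ and $\langle\nabla\psi_n(y),y\rangle=\psi_n(y)$. Define
$$
A_n:=\bE\big[\nabla\psi_n(g)\,g^\top\big],
\qquad
k_n:=\tr(A_n)=w(\cB_n).
$$
The $k_n$ add up to $w(\cB)=M$. Differentiating the Gaussian density shows that $A_n$ is the Hessian at the origin of the smooth convex function $y\mapsto\bE\psi_n(y+g)$. Hence $A_n$ is symmetric and positive semidefinite. For a symmetric matrix $S$ of trace zero, one has $\det(e^{\alpha S})=1$, so minimality and dominated convergence give
$$
0=\frac{d}{d\alpha}\Big|_{\alpha=0}\ \sum_{n=1}^N\bE\psi_n(e^{\alpha S}g)
=\sum_{n=1}^N\bE\langle\nabla\psi_n(g),Sg\rangle
=\tr\Big(S\sum_{n=1}^NA_n\Big).
$$
The sum of the $A_n$ is thus a multiple of the identity. Its trace is $M$, so
\begin{equation}\label{Resol}
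A_1+\cdots+A_N=\Id.
\end{equation}
Moreover, for $y,z\in\bR^M$, the symmetry of $\cB_\ell$ yields
$$
\langle y,A_\ell z\rangle=\bE\big[\langle y,\nabla\psi_\ell(g)\rangle\langle g,z\rangle\big]\le\psi_\ell(y)\,\bE|\langle g,z\rangle|\le\psi_\ell(y)\,|z|.
$$
Since this holds for all $y$, one obtains
\begin{equation}\label{Lift}
A_\ell z\in|z|\,\cB_\ell\qquad\mbox{for all }z\in\bR^M.
\end{equation}

Now fix $n$ and $\tau$. Let $E'$ be spanned by the eigenvectors of $A_n$ with eigenvalues at most $1/2$. Its codimension is at most $2\tr(A_n)=2k_n$. For $v\in E'$, there is a unique $z\in E'$ with $(\Id-A_n)z=v$, and $|z|\le2|v|$. By \eqref{Resol} and \eqref{Lift},
\begin{equation}\label{Cancel}
v=\sum_{\ell\ne n}A_\ell z\ \in\ 2|v|\,\cB_{-n}.
\end{equation}
Next, apply (a) to $\cB_n$ with $j=\lfloor C_0k_n^2/\tau^2\rfloor$. It provides a subspace $E''$ of codimension at most $j$ such that $|v|\le\tau/2$ on $\cB_n\cap E''$. In view of \eqref{Cancel}, the subspace $E=E'\cap E''$ satisfies \eqref{KeyConc}.

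\emph{Step 2: compact ellipsoids.}
Suppose that $\cB_n=A_n^{1/2}B_2$, where $A_n$ now denotes the positive semidefinite matrix describing the ellipsoid. After passing to the span of the sum and changing coordinates, one may assume \eqref{Resol}. Set $k_n:=\tr(A_n)$ and define $E'$ as before. Any $v\in\cB_n\cap E'$ can be written as $v=A_n^{1/2}b$ with $b\in E'$ and $|b|\le1$. With $z\in E'$ solving $(\Id-A_n)z=v$, one has $v=\sum_{\ell\ne n}A_\ell^{1/2}(A_\ell^{1/2}z)$ and
$$
\sum_{\ell\ne n}|A_\ell^{1/2}z|^2=\langle(\Id-A_n)z,z\rangle=\langle A_n(\Id-A_n)^{-1}b,b\rangle\le1,
$$
the inverse being taken on $E'$. Therefore $v\in\cB_{-n}$, and $E=E'$ works for every $\tau\ge1$.

\emph{Step 3: removing compactness.}
Let $W_n:={\rm span}(\cB_n)$. For $i\ge1$, set $\cB_n^i:=\overline{\cB_n}\cap iB_2$ in the general case and $\cB_n^i:=\{v\in W_n:q_n(v)+|v|^2/i\le1\}$ in the quadratic case. These compact sets lie in $\overline{\cB_n}$. For large $i$, they contain any given compact subset of the interior of $\cB_n$ relative to $W_n$. Step 1 or Step 2 provides numbers $k_n^i$, which converge along a subsequence to numbers $k_n$ with sum at most $M$.

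Fix $n$ and $\tau$, and let $E^i$ be the corresponding subspaces. Along a further subsequence, the orthogonal projectors $P^i$ onto $E^i\cap W_n$ have constant rank and converge to the projector onto a subspace $E^\infty$ of $W_n$. The subspace $E:=E^\infty\oplus W_n^\perp$ obeys the required bound on the codimension. Let $v\in\cB_n\cap E$ and $0<\rho<1$. Then $\rho v$ is in the relative interior of $\cB_n$ and $P^iv\to v$. For large $i$, it follows that
$$
\rho P^iv\in\cB_n^i\cap E^i\subseteq\tau\,\overline{\cB_{-n}}.
$$
Letting $i\to\infty$ and then $\rho\to1$ completes the proof.
\end{proof}

\subsection{Abstract formulation of the square-root law}

The next result assigns to each component a share $k_n$ of the $M$ observations. It then describes how well that component can be recovered on its own in terms of its share.

\begin{thm}\label{ThmAbs}
Let $\cK_1,\ldots,\cK_N$ be convex and let $\La:F^N\to\bR^M$ be linear. There are $k_1,\ldots,k_N\ge0$ with $k_1+\cdots+k_N\le M$ such that, for every $n\in[1:N]$ and $\tau\ge1$, some linear map $\la:F\to\bR^m$ satisfies
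$$
m\le2k_n+C_0\frac{k_n^2}{\tau^2}
\qquad\mbox{and}\qquad
\err_n(\la)\le\tau\,\err(\La).
$$
The map $\la$ does not depend on $\Gamma$. If the model sets are hyperellipsoids, then $C_0$ can be replaced by $0$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{LemKey} to $\cB_n:=\La_n(\cK_n^\sym)$. Given $n$ and $\tau$, let $E$ be as in \eqref{KeyConc} and let $m$ be its codimension. Put $\la:=\pi\circ\La_n$, where $\pi:\bR^M\to\bR^m$ is linear with kernel $E$.

Take $h\in\cK_n^\sym$ with $\la h=0$. Then $\La_nh\in\cB_n\cap E\subseteq\tau\,\overline{\cB_{-n}}$. For $0<\rho<1$, the convex symmetric set $\cB_{-n}$ contains $\rho\,\overline{\cB_{-n}}$. Hence there are $h_\ell\in\cK_\ell^\sym$, $\ell\ne n$, such that
$$
\La_n\Big(\frac\rho\tau h\Big)+\sum_{\ell\ne n}\La_\ell h_\ell=0.
$$
Since $(\rho/\tau)h\in\cK_n^\sym$, the definition \eqref{Err} gives $(\rho/\tau)\|\Gamma(h)\|_Z\le\err(\La)$. It remains to let $\rho\to1$.

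For hyperellipsoids, define $q_n(v):=\inf\{\|T_nf\|_H^2:\La_nf=v\}$ on $W_n:=\La_n(F)$. If $\La_nf=v$, then $q_n(v)$ is the squared distance from $T_nf$ to the subspace $T_n(\ker\La_n)$, so $q_n$ is a positive semidefinite quadratic form. As $\{q_n<1\}\subseteq\cB_n\subseteq\{q_n\le1\}$, the last assertion of Lemma~\ref{LemKey} applies.
\end{proof}

\subsection{Two consequences}

\begin{proof}[Proof of Theorem~\ref{ThmLaw}, (i) and (ii)]
One may assume that $M^\star$ is finite. Apply Theorem~\ref{ThmAbs} with $\tau=1$ to a map $\La$ having $M^\star$ observations and $\err(\La)\le\eps$. This gives $m_n^\star\le2k_n+C_0k_n^2$. If $m_n^\star\ge1$, then $k_n$ is bounded below by a positive absolute constant, and so $\sqrt{m_n^\star}\le Ck_n$. The latter is also true if $m_n^\star=0$. Summing over $n$ and using \eqref{Trivial} proves (i). For hyperellipsoids, one sums the inequalities $m_n^\star\le2k_n$ instead.
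\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmRate}, (i)]
Let $\La:F^N\to\bR^{kN}$ be linear. One of the shares in Theorem~\ref{ThmAbs} is at most $k$. With $C_1:=\lceil2+C_0\rceil$, the choices $\tau=1$ and $\tau=\sqrt k$ give
$$
e(C_1k^2,1)\le\err(\La)
\qquad\mbox{and}\qquad
e(C_1k,1)\le\sqrt k\,\err(\La).
$$
Hence $\err(\La)\ge a\,C_1^{-r}\max\{k^{-2r},k^{-r-1/2}\}=a\,C_1^{-r}k^{-s}$.
\end{proof}

\section{Attaining the Limits in Spaces of Continuous Functions}\label{SecEx}

Each component will be multiplied by its own pattern of signs before the components are added. The model set will consist of the functions that become uniformly small when they are encoded with one pattern and decoded with another. Joint recovery is then immediate. The work lies in showing that this model set is still large, in the sense that it contains a large function in every subspace of small proportional codimension.

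In this section, $M$ is an integer exceeding a sufficiently large absolute constant, and
$$
R:=\Big\lfloor\frac1{50}\sqrt{\frac M{\ln M}}\Big\rfloor,
\qquad
\theta:=8\sqrt{\frac{\kappa\ln M}M},
\qquad
J:=M^2.
$$

\subsection{The key lemmas}

The first lemma selects the sign patterns.

\begin{lem}\label{LemSigns}
There are diagonal matrices $D_1,\ldots,D_R\in\bR^{M\times M}$ with diagonal entries $\pm1$ such that, for every subspace $E\subseteq\bR^M$ of codimension at most $M/576$, some matrix $Q$ with range in $E$ satisfies
$$
\|Q\|\le1,\qquad\tr(Q)\ge\frac M{2304},\qquad\tr(D_nD_\ell Q)=0\quad\mbox{for all }n\ne\ell.
$$
\end{lem}

\begin{proof}
Consider the polynomials $p(\sigma)=\alpha_0+\sum_{n<\ell}\alpha_{n,\ell}\sigma_n\sigma_\ell$ on $\{\pm1\}^R$. They form a space of dimension at most $R^2$. The norm $\|p\|_2:=(\bE p^2)^{1/2}$ is the Euclidean norm of the coefficients, so $\max|p|\le R\|p\|_2$. If $\|p\|_2=1$, then (d) and the Paley--Zygmund inequality give
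$$
\bP(|p|\ge1/2)\ge\frac{(3/4)^2}{81}=\frac1{144}.
$$
Draw $\sigma^{(1)},\ldots,\sigma^{(M)}$ independently and uniformly from $\{\pm1\}^R$. By the Chernoff bound, $|p(\sigma^{(i)})|\ge1/2$ holds for at least $M/288$ indices $i$, except with probability at most $e^{-M/1152}$. The unit sphere of the polynomial space has a $1/(4R)$-net of cardinality at most $(9R)^{R^2}\le M^{R^2}\le e^{M/2500}$. One can thus fix the $\sigma^{(i)}$ so that the property holds at all points of the net. By approximation and scaling, every $p$ with $\|p\|_2\ge1$ then satisfies $|p(\sigma^{(i)})|\ge1/4$ for at least $M/288$ indices $i$.

Set $D_n:={\rm diag}(\sigma_n^{(1)},\ldots,\sigma_n^{(M)})$. Taking $\alpha_0=1$ shows that every matrix
$$
S=\Id+\sum_{n<\ell}\alpha_{n,\ell}D_nD_\ell
$$
has at least $M/288$ diagonal entries of modulus at least $1/4$. Let $P$ be the orthogonal projector onto $E$. The vectors of $E$ supported on the positions of these entries form a subspace of dimension at least $M/576$, on which $|SPv|=|Sv|\ge|v|/4$. Therefore the nuclear norm of $SP$ is at least $M/2304$.

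Since the $\alpha_{n,\ell}$ are arbitrary, the distance in nuclear norm from $P$ to ${\rm span}\{D_nD_\ell P:n\ne\ell\}$ is at least $M/2304$. The nuclear norm and the operator norm are dual to each other. The Hahn--Banach theorem thus provides a matrix $B$ with $\|B\|\le1$, $\tr(PB)\ge M/2304$, and $\tr(D_nD_\ell PB)=0$ for $n\ne\ell$. The matrix $Q:=PB$ has the required properties.
\end{proof}

Fix such matrices and let $\cD:=\{D_nD_\ell:n,\ell\in[1:R]\}$. This set contains $\Id$ and has at most $M$ elements. The second lemma selects the unsampled points. As in Gluskin's method \cite{Glu}, it relies on a probability small enough to allow a union bound over a net of operators.

\begin{lem}\label{LemTargets}
There are unit vectors $t_1,\ldots,t_J\in\bR^M$ with the following property. For every $Q\in\bR^{M\times M}$ with $\|Q\|\le1$, there is an index $j\in[1:J]$ such that, for all $D\in\cD$,
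\begin{align}
|\langle t_j,DQt_j\rangle-\tr(DQ)/M|&\le\theta,\label{T1}\\
\|DQt_j\|_\infty&\le\theta,\label{T2}\\
|\langle t_{j'},DQt_j\rangle|&\le\theta\qquad\mbox{for all }j'\ne j.\label{T3}
\end{align}
\end{lem}

\begin{proof}
Draw the $t_j$ independently and uniformly from $\{\pm M^{-1/2}\}^M$, and fix $Q$ for now. Consider the three inequalities with $\theta/2$ in place of $\theta$. Let $\cE_{j,j}$ be the event that \eqref{T1} or \eqref{T2} then fails for some $D\in\cD$. For $j'\ne j$, let $\cE_{j,j'}$ be the event that \eqref{T3} then fails for this $j'$ and some $D\in\cD$. Each of these events is a union of at most $M(M+1)\le M^3$ events of the type appearing in (e), with $t=t_j$. Conditionally on all vectors other than $t_j$, its probability is therefore at most
$$
M^3\cdot2\exp\Big(-\frac{M\theta^2}{4\kappa}\Big)=2M^{-13}\le J^{-6}.
$$

If no index $j$ satisfies all the strengthened inequalities, then there is a map $\phi:[1:J]\to[1:J]$ such that all the events $\cE_{j,\phi(j)}$ occur. Fix $\phi$ and consider the graph on $[1:J]$ with edges $\{j,\phi(j)\}$ for $\phi(j)\ne j$. Every induced subgraph has no more edges than vertices, hence has a vertex of degree at most two. The graph is thus $3$-colorable and contains an independent set $I$ of size at least $J/3$. For $j\in I$, either $\phi(j)=j$ or $\phi(j)\notin I$. Conditionally on the vectors indexed outside $I$, the events $\cE_{j,\phi(j)}$, $j\in I$, are consequently independent. They all occur with probability at most $(J^{-6})^{J/3}=J^{-2J}$. Summing over the $J^J$ maps $\phi$, the probability that $Q$ has no suitable index is at most $J^{-J}=M^{-2M^2}$.

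The unit ball of the operator norm has a $(\theta/4)$-net of cardinality at most $(1+8/\theta)^{M^2}\le M^{M^2}$. One can therefore fix the $t_j$ so that every element of the net has a suitable index. Moving $Q$ by at most $\theta/4$ changes the left-hand sides of \eqref{T1}--\eqref{T3} by at most $\theta/2$, and the lemma follows.
\end{proof}

\subsection{The model set}

\begin{proof}[Proof of Theorem~\ref{ThmEx}]
Take $M=C_2m$, where $C_2\ge576$ is a sufficiently large absolute integer. Let $\cX$ consist of $M+J$ distinct points $x^{(1)},\ldots,x^{(M)},\xi^{(1)},\ldots,\xi^{(J)}$. To each $u\in\bR^M$, associate the function $\Phi u\in C(\cX)$ given by
$$
(\Phi u)(x^{(i)})=u_i,\qquad(\Phi u)(\xi^{(j)})=\langle t_j,u\rangle.
$$
Define $\cK^{(m)}:=\Phi(\cU)$, where
$$
\cU:=\big\{u\in\bR^M:\ |u|\le1\ \mbox{ and }\ \|\Phi(D_nD_\ell u)\|_\infty\le\theta\mbox{ for all }n\ne\ell\mbox{ in }[1:R]\big\}.
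$$
This is a compact, convex, symmetric subset of the unit ball of $C(\cX)$.

To prove (i), let $\la:C(\cX)\to\bR^m$ be linear. The subspace $E:=\ker(\la\circ\Phi)$ has codimension at most $m\le M/576$. Take $Q$ from Lemma~\ref{LemSigns}, then $j$ from Lemma~\ref{LemTargets}, and set $u:=Qt_j$. One has $u\in E$ and $|u|\le1$. For $D=D_nD_\ell$ with $n\ne\ell$, the trace in \eqref{T1} vanishes, so \eqref{T1}--\eqref{T3} say precisely that $\|\Phi(Du)\|_\infty\le\theta$. Hence $f:=\Phi u$ belongs to $\cK^{(m)}\cap\ker(\la)$. Finally, \eqref{T1} with $D=\Id$ gives
$$
f(\xi^{(j)})=\langle t_j,Qt_j\rangle\ge\frac1{2304}-\theta>\eps_0.
$$

To prove (ii), suppose first that $N\le R$. For $f_n=\Phi u_n$ with $u_n\in\cU$, record the $M$ mixed samples
$$
y_i:=\sum_{n=1}^N(D_n)_{i,i}\,f_n(x^{(i)}),\qquad i\in[1:M].
$$
In other words, $y=\sum_nD_nu_n$. Estimate $f_n$ by $\Delta_n(y):=\Phi(D_ny)$. Since $D_n^2=\Id$,
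$$
\|\Delta_n(y)-f_n\|_\infty=\Big\|\sum_{\ell\ne n}\Phi(D_nD_\ell u_\ell)\Big\|_\infty\le(N-1)\theta.
$$
For arbitrary $N$ and $\eps\in(0,1]$, set $G:=\min\{R,1+\lfloor\eps/\theta\rfloor\}$. Split the components into $\lceil N/G\rceil$ groups of size at most $G$ and treat each group in this way. The error is at most $(G-1)\theta\le\eps$. Because $G\ge1$ and $G\ge c\,\eps\sqrt{M/\ln M}$, the number of samples satisfies
$$
M\lceil N/G\rceil\le\min\Big\{NM,\ M+\frac{CN\sqrt{M\ln M}}\eps\Big\}.
$$
Substituting $M=C_2m$ completes the proof.
\end{proof}

\subsection{Sharpness of the law and of the rates}

\begin{proof}[Proof of Theorem~\ref{ThmLaw}, (iii)]
Round each $m_n$ up to the nearest power of two, denoted by $m_n'$. Take $\cK_n:=\cK^{(m_n')}$, the functions being extended by zero to the disjoint union of the finitely many domains involved. By Theorem~\ref{ThmEx}, with $N=1$ in (ii), one has $m_n\le m_n^\star\le Cm_n$. Let $N_\nu$ be the number of indices $n$ with $m_n'=2^\nu$. Observing jointly the components that have the same model set gives
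$$
M^\star\le C\sum_{\nu:\,N_\nu\ge1}\Big(2^\nu+N_\nu\sqrt{2^\nu\ln(2^{\nu+1})}\Big)
\le C\Big(\max_nm_n+\sum_{n=1}^N\sqrt{m_n\ln(2m_n)}\Big).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmRate}, (ii)]
Identify the domains of $\cK^{(1)},\cK^{(2)},\cK^{(4)},\ldots$ with consecutive blocks of the sequence $1,1/2,1/3,\ldots$. Let $\cK$ consist of the functions on $[0,1]$ that vanish at $0$, are affine between consecutive points of the sequence, and restrict on the $\nu$th block to an element of $2^{-\nu r}\cK^{(2^\nu)}$ for every $\nu\ge0$. Since $2^{-\nu r}\to0$, this is a compact, convex, symmetric subset of $C[0,1]$. Piecewise affine interpolation preserves the uniform norm, so errors can be computed on the blocks.

Given $m\ge1$, choose $\nu$ with $m\le2^\nu<2m$. Applying (i) of Theorem~\ref{ThmEx} to the functions that vanish on all other blocks gives $e(m,1)\ge\eps_0(2m)^{-r}$. In the other direction, (ii) with $N=1$ shows that $C2^\nu$ samples recover the blocks $0,\ldots,\nu$ to any accuracy, while the functions of $\cK$ are bounded by $2^{-\nu r}$ on the remaining blocks. Hence $e(m,1)\le C_rm^{-r}$.

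Now consider $N$ components and a target accuracy $\eps\in(0,1/2]$. Write $m=2^\nu$ for the parameter of a block. On the blocks with $m^{-r}\le\eps$, return zero. On the other blocks, which satisfy $m<\eps^{-1/r}$, use (ii) of Theorem~\ref{ThmEx} with accuracy $\eps m^r$. Such a block requires at most
$$
Cm+CN\sqrt{\ln(2m)}\,\min\{m,\ m^{1/2-r}/\eps\}
$$
mixed samples. The minimum above is at most $\eps^{-1/s}$. Indeed, if $r\le1/2$, then $m<\eps^{-1/r}$ implies $m^{1/2-r}/\eps\le\eps^{-1/(2r)}$. If $r>1/2$, then the first term increases with $m$, the second decreases, and they meet at $m=\eps^{-1/(r+1/2)}$. There are at most $C_r\ln(1/\eps)$ such blocks, so the total number of samples is at most
\begin{equation}\label{Total}
C_r\big(\eps^{-1/r}+N\eps^{-1/s}\ln^{3/2}(1/\eps)\big).
\end{equation}
For a constant $b\ge1$ and for $k$ large, choose $\eps:=(b\,(\ln k)^{3/2}/k)^s$. Then $\ln(1/\eps)\le s\ln k$. Moreover, $s\le2r$ and $k\le N$ give $\eps^{-1/r}\le\eps^{-2/s}\le kN/b^2$. Thus \eqref{Total} is at most $C_rkN/b$, which is at most $kN$ for a suitable $b$ depending only on $r$. The finitely many remaining values of $k\ge2$ are covered by enlarging the constant in the statement, since the zero recovery map has error at most one.
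\end{proof}

\section{Parting Thoughts}\label{SecConc}

\paragraph{Likelihoods and concentrations.}
The saving persists under the dependence relation emphasized in \cite{Fou}. For $N\ge2$, take every model set equal to $(1+\cK^{(m)})/N$, whose elements are nonnegative, and impose $f_1+\cdots+f_N=1$. By Theorem~\ref{ThmEx}, an affine map achieves accuracy $\eps_0/N$ from $C(m+N\sqrt{m\ln(2m)})$ mixed samples. Suppose that a separate scheme spends at most $m/2$ functionals on each of two components, say the first two. These functionals all vanish at some $h\in\cK^{(m)}$ with $\|h\|_\infty>\eps_0$. The two admissible functions $[1\pm h;1\mp h;1;\ldots;1]/N$ then produce the same data. Hence a separate scheme with accuracy $\eps_0/N$ needs more than $(N-1)m/2$ observations.

\paragraph{Kolmogorov widths.}
The construction has a dual form, to be compared with \cite{MR}. Equip $\bR^M$ with the norm $v\mapsto\max_{u\in\cU}\langle v,u\rangle$, and let $\cB$ consist of the coordinate vectors and the $t_j$. The proof of (i) in Theorem~\ref{ThmEx} shows that every subspace of dimension $m$ is at distance more than $\eps_0$ from some $t_j$. Yet, for $N\le R$, every $[b_1;\ldots;b_N]\in\cB^N$ is within $(N-1)\theta$, in each component, of the subspace $\{[D_1v;\ldots;D_Nv]:v\in\bR^M\}$, whose dimension is only $C_2m$. To see this, take $v=\sum_\ell D_\ell b_\ell$.

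\paragraph{Prediction from point samples only.}
Theorem~\ref{ThmLaw} allows the separate scheme to use arbitrary functionals. If it is confined to point samples, then the saving can be larger. Let $m\ge2$, let every component belong to $V:={\rm span}\{1,x^N,\ldots,x^{N+m-2}\}$, and consider the prediction of $\vf(0)$ from samples in $(0,1]$. Any $m-1$ such points are zeros of some $1+x^Nq(x)\in V$, so a finite worst-case error requires $Nm$ unmixed scalar samples. On the other hand, $\sum_nx^{n-1}f_n(x)$ is a polynomial of degree at most $2N+m-3$ whose first $N$ coefficients are $f_1(0),\ldots,f_N(0)$. Hence $2N+m-2$ mixed samples determine $\vf(0)$. This is an elementary case of interference alignment \cite{CJ}.

\paragraph{Open questions.}
A factor $\sqrt{\ln m}$ separates the bounds (i) and (iii) of Theorem~\ref{ThmLaw}, and this article does not decide which of them has the exact order. The sets $\cK^{(m)}$ are obtained probabilistically, and the constants make the saving visible only for large $m$ and $N$. It would be valuable to find explicit examples, and to determine which model sets beyond hyperellipsoids allow only a bounded saving.

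\section*{Appendix}

The maximum over the components in \eqref{Err} can be replaced by the mean $\big(\frac1N\sum_n\|\Gamma(h_n)\|_Z^p\big)^{1/p}$ for some $p\in[1,\infty)$. Denote the resulting quantity by $\err_p(\La)$. This criterion is less demanding, so the schemes of Theorem~\ref{ThmEx} satisfy it as well. The square-root law survives with a logarithmic loss.

\begin{prop}
Let all the model sets equal a convex set $\cK$. If $\La:F^N\to\bR^M$ is linear and $\err_p(\La)\le\eps$ for some $p\in[1,\infty)$ and $\eps>0$, then a single component can be observed with intrinsic error at most $20\eps$ using at most
$$
C\Big(\frac{M\ln(M+2)}N\Big)^2
$$
linear functionals, where $C$ is an absolute constant.
\end{prop}

The proof uses the pigeonhole form of partial coloring, a method that also underlies \cite{MR}.

\begin{proof}
It suffices to treat $p=1$. If $N\le12$, then $\err(\La)\le12\eps$ and the map $\La_1$ does the job. Assume that $N\ge13$, and set $k:=M/N$ and $\eta:=20\eps$. Let $m$ be the least integer exceeding $C(k\ln(M+2))^2$, and suppose that the conclusion fails. After scaling, any $m-1$ linear functionals then vanish at some $h$ with $\|\Gamma(h)\|_Z=\eta$ in the convex symmetric set
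$$
\cK':=\{h\in\cK^\sym:\|\Gamma(h)\|_Z\le\eta\}.
$$

The Minkowski functional of $\La((\cK')^N)$ is a seminorm on the span of this set. Let $Y$ be the normed space obtained by factoring out its kernel, and let $\cB_n$ be the closure of the image of $\La_n(\cK')$ in $Y$. The unit ball of $Y$ is $\cB_1+\cdots+\cB_N$. Equip $Y$ with the Euclidean structure given by (c). Since $\sum_nw(\cB_n)\le M$, there is a set $I$ of $\nu:=\lceil N/2\rceil\ge7$ indices with $w(\cB_n)\le2k$. For each $n\in I$, (a) with $j=m-1$ and the assumption above provide $h_n\in\cK'$ such that
$$
\|\Gamma(h_n)\|_Z=\eta\qquad\mbox{and}\qquad|v_n|\le\rho:=2\kappa k/\sqrt m,
$$
where $v_n$ is the image of $\La_nh_n$ in $Y$.

By Markov's inequality, at least half of the sign vectors $\sigma\in\{\pm1\}^I$ satisfy $|\sum_n\sigma_nv_n|\le\sqrt{2\nu}\,\rho$. By (b), (c), and the choice of $m$, these sums can be covered by at most $e^{\nu/100}$ balls of radius $1/32$ in $Y$, provided that $C$ is large enough. One ball therefore contains the sums of at least $2^{\nu-1}e^{-\nu/100}>2^\nu e^{-\nu/8}$ sign vectors. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ elements. Two of these sign vectors, say $\sigma$ and $\sigma'$, thus differ in more than $N/8$ positions.

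Put $a_n:=(\sigma_n-\sigma_n')/2$ for $n\in I$, and $a_n:=0$, $h_n:=0$ for $n\notin I$. Then $\|\sum_{n\in I}a_nv_n\|_Y\le1/32<1/16$. Hence $\sum_na_n\La_nh_n=\La\vh'/16$ for some $\vh'\in(\cK')^N$. The element $\vh''$ with components
$$
h_n'':=\frac{16a_nh_n-h_n'}{17}
$$
belongs to $(\cK^\sym)^N\cap\ker(\La)$ and satisfies
$$
\frac1N\sum_{n=1}^N\|\Gamma(h_n'')\|_Z\ge\frac1{17}\Big(\frac{16\eta}8-\eta\Big)=\frac{20\eps}{17}>\eps.
$$
This contradicts $\err_1(\La)\le\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} A. Ahmed and J. Romberg. Compressive multiplexing of correlated signals. \emph{IEEE Trans. Inform. Theory} 61 (2015), 479--498.

\bibitem{CJ} V. R. Cadambe and S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inform. Theory} 54 (2008), 3425--3441.

\bibitem{FT} T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel J. Math.} 33 (1979), 155--171.

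\bibitem{Fou} S. Foucart. Optimal prediction of multivalued functions from point samples. arXiv:2412.09894 (2024).

\bibitem{GM} A. Giannopoulos and V. Milman. Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.} 117 (2000), 29--60.

\bibitem{Glu} E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. \emph{Funct. Anal. Appl.} 15 (1981), 57--58.

\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108 (2024).

\bibitem{MR} Yu. V. Malykhin and K. S. Ryutin. Product of octahedra is badly approximated in the $\ell_{2,1}$-metric. arXiv:1606.00738 (2016).

\bibitem{NW} E. Novak and H. Wo\'zniakowski. \emph{Tractability of Multivariate Problems, Volume I: Linear Information}. European Mathematical Society, 2008.

\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

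\bibitem{PT} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97 (1986), 637--642.

\bibitem{Pis} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013), no. 82.

\bibitem{SLDB} J. P. Slavinsky, J. N. Laska, M. A. Davenport, and R. G. Baraniuk. The compressive multiplexer for multi-channel compressive sensing. \emph{Proc. IEEE ICASSP}, 2011.

\bibitem{Uhl} D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. \emph{Math. Notes} 15 (1974), 558--562.

\end{thebibliography}

\end{document}
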